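\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\qs}{q^{\mathrm{S}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\per}{per}

\title{Source-by-Source Optimal Redundancy of an Exchangeable Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Santhanam, Sarwate and Woo showed that a mixture of Chinese restaurant processes compresses the pattern of every finite-entropy i.i.d.\ source with average redundancy $o(n)$. Minimax estimators achieve $n^{1/3}$ up to logarithmic factors, a guarantee that is the same for all sources. We give a simple prior whose Bayes estimator adapts to the source. Its redundancy against any source $p$, on any pattern of length $n$, is $O(\Lambda_n(p)+\log^2 n)$ for an explicit functional $\Lambda_n$. Up to a constant factor and the $\log^2n$ term, no estimator can guarantee less, even on average, and even if it is told every probability within a factor of three. For every source of finite entropy the redundancy is $o((n/\log n)^{1/3})$. This rate is optimal, and a series test determines exactly which rates a single source can force. Mixtures of Chinese restaurant or Pitman--Yor processes cannot guarantee a rate of smaller order than $n/\log n$.
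\end{abstract}

\section{Introduction}

Words in a text and species in a survey are drawn from alphabets that a sample does not exhaust. For such data it is natural to discard the names of the symbols and to keep the \emph{pattern}, which records only which observations are equal. Orlitsky, Santhanam and Zhang~\cite{OSZ} showed that patterns of i.i.d.\ sequences can be compressed universally, whatever the alphabet. In Bayesian statistics the same object appears as an exchangeable random partition~\cite{Kin,Pit}. Every prior on discrete distributions gives an estimator of pattern probabilities, and the redundancy of that estimator measures the quality of the prior.

Santhanam, Sarwate and Woo~\cite{SSW} examined the two standard priors in this way. For a pattern of length $n$ with $m$ distinct symbols, they showed that a Chinese restaurant process (CRP) tuned to $m$ and $n$ has redundancy $o(n)$ if $m=O(n(\log\log n)^2/\log n)$, and that a tuned Pitman--Yor (PY) process has redundancy $o(n)$ if $m=o(n)$. They deduced that one fixed mixture of CRPs is weakly universal: its average redundancy is $o(n)$ for each source of finite entropy. They closed by asking for the prior behind an estimator with worst-case redundancy $O(\sqrt n)$.

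Much more is known about the minimax problem, in which the source may change with $n$ and the estimator need not come from a fixed prior. The worst-case redundancy was placed between the orders $n^{1/3}$ and $n^{1/2}$ in~\cite{OSZ}. After work of Shamir~\cite{Sha} and Garivier~\cite{Gar}, Acharya et al.~\cite{ADO,ADJOS} showed that the average redundancy is $\Omega(n^{1/3})$ and that both redundancies are $n^{1/3}$ up to logarithmic factors. The best published worst-case bound that we know is $O(n^{1/3}\log^{4/3}n)$, due to Tang~\cite{Tang}. Shamir~\cite{Sha} also gave bounds in terms of the alphabet size. Source-dependent guarantees are known for related problems, such as coding labeled sequences from envelope classes~\cite{BBG} and storing profiles~\cite{HO}. These results do not determine how the pattern redundancy grows for a fixed source on an infinite alphabet, which is the question behind weak universality.

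In this paper we answer that question with one explicit prior, which we call the staircase prior. We define a complexity $\Lambda_n(p)$ from the number of symbols of $p$ in each dyadic range of probabilities. Theorem~\ref{thm:upper} shows that the staircase estimator has redundancy $O(\Lambda_n(p)+\log^2n)$ for every source, every length and every pattern. Theorem~\ref{thm:lower} gives a matching lower bound around every source, for arbitrary estimators and for all lengths at once.

The optimal form of weak universality follows (Theorem~\ref{thm:weak}). For each source of finite entropy, the $o(n)$ bound of~\cite{SSW} becomes $o((n/\log n)^{1/3})$, and it holds for the worst pattern. Without the entropy assumption the bound is $o(n^{1/3})$. Both rates lie below the minimax lower bound, so no bound that is uniform over all sources could yield them. Moreover, a nondecreasing rate $r_n$ can be forced on every estimator by a single finite-entropy source if and only if
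\[
\sum_n \frac{r_n^3\log n}{n^2}<\infty .
\]
A new prior is needed here, because mixtures of CRP or PY estimators cannot guarantee a rate of smaller order than $n/\log n$ (Theorem~\ref{thm:py}).

Several of our tools come from earlier work. Poisson sampling and grouping probabilities by size are used in~\cite{ADO,ADJOS}. Anari et al.~\cite{ACSS} related pattern probabilities to permanents of matrices of low nonnegative rank. Lemma~\ref{lem:per} adapts the Gaussian argument of Han and Niles-Weed~\cite{HNW} for positive semidefinite doubly stochastic matrices; see also Lavi~\cite{Lavi} for sharp permanent bounds in terms of rank. Reducing a mixture to few atoms by Taylor expansion and Carath\'eodory's theorem is standard in density estimation~\cite{GV}. The lower bound follows Rissanen's principle that estimable parameters force redundancy for most sources~\cite{Ris}. Multiplicative neighborhoods are used as a benchmark for instance optimality in~\cite{FMST}.

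Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:strong} proves the matching bounds, and Section~\ref{sec:weak} applies them to weak universality.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $\log^+x=\max\{0,\log x\}$, and $n\ge2$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. A subscript indicates dependence on a parameter. We write $\pi_\lambda(x)=e^{-\lambda}\lambda^x/x!$ for $x=0,1,2,\ldots$.

\subsection{Pattern Probability Estimators}

Let $\cI$ be the set of distributions on countable alphabets. The pattern of a sequence replaces each symbol by its rank in order of first appearance, so BANANA has pattern $123232$. Suppose that a pattern $\psi$ of length $n$ has $m$ distinct symbols, with multiplicities $\mu_1,\ldots,\mu_m$. Its probability under i.i.d.\ sampling from $p\in\cI$ is
\[
p(\psi)=\sum_{i_1,\ldots,i_m\text{ distinct}}\ \prod_{b=1}^m p_{i_b}^{\mu_b}.
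\]
Its empirical distribution is $\hat p_\psi=(\mu_1/n,\ldots,\mu_m/n)$. Its \emph{profile} is $(\phi_1,\phi_2,\ldots)$, where $\phi_\mu$ counts the symbols of multiplicity $\mu$.

An \emph{estimator} $q$ specifies a distribution on the patterns of each length. We require no consistency between lengths. The estimator is \emph{exchangeable} if it is the law of an exchangeable random partition of the positive integers. This is the case when $q(\psi)=\E\,P(\psi)$ for a random $P\in\cI$ whose law does not depend on $n$. Such an estimator is also a sequential predictor.

\subsection{The Staircase Prior}

Let
\[
w(i)=\frac1{i(i+1)}\quad(i=1,2,\ldots),\qquad h(u)=\frac14e^{-|u|/2}\quad(u\in\mathbb R).
\]
Draw a number of steps $S$ from $w$. For $a=1,\ldots,S$, draw a width $M_a$ from $w$ and a log-height $U_a$ from the density $h$, all independently. Step $a$ consists of $M_a$ symbols, each of probability
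\[
\frac{e^{U_a}}{M_1e^{U_1}+\cdots+M_Se^{U_S}}.
\]
Call the resulting random distribution $P$. The \emph{staircase estimator} is $\qs(\psi)=\E\,P(\psi)$. It is exchangeable, has no tuning parameter, and gives every pattern positive probability.

\subsection{Worst-Case and Average Redundancy at a Source}

The worst-case and average redundancies of $q$ at the source $p$ are
\[
\hat R_n(p,q)=\max_{\psi}\log\frac{p(\psi)}{q(\psi)},\qquad
\bar R_n(p,q)=\sum_\psi p(\psi)\log\frac{p(\psi)}{q(\psi)},
\]
where $\psi$ ranges over patterns of length $n$. Thus $0\le\bar R_n\le\hat R_n$. Strong universality concerns their suprema over a class of sources. Weak universality concerns their growth for each fixed source.

No lower bound can hold at one prescribed source, since the estimator $q=p$ has zero redundancy there. We therefore use the neighborhood
\[
\cN(p)=\{p'\in\cI:\ p_i/3\le p'_i\le 3p_i\text{ for all }i\}.
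\]

\subsection{The Complexity of a Source}

For $j\ge0$, \emph{level $j$} of $p$ consists of the symbols with $2^{-j-1}<p_i\le2^{-j}$. Let $k_j=k_j(p)$ be their number, and let $L_j=\sqrt{n2^{-j}}$. Note that $k_j\le2^{j+1}=2n/L_j^2$. The expected counts in level $j$ span about $L_j$ standard deviations, so we think of the level as $k_j$ symbols in $L_j$ distinguishable positions. Put $F(0,L)=0$ and
\[
F(k,L)=\begin{cases}
k\,\bigl(1+\log(L/k)\bigr), & 0<k\le L,\\[2pt]
L\,\bigl(1+\tfrac23\log(k/L)\bigr)^{3/2}, & k\ge L.
\end{cases}
\]
The factor $2/3$ serves only to make $F$ monotone. The complexity of $p$ is
\[
\Lambda_n(p)=\sum_{j\ge0}F(k_j,L_j).
\]

\begin{lemma}\label{lem:F}
\begin{enumerate}
\item[(a)] $F$ is homogeneous of degree one, nondecreasing in each argument, and subadditive in $k$. Moreover,
\[
\min\{k,L\}\le F(k,L)\le C\min\{k^{3/4}L^{1/4},\,k^{1/4}L^{3/4}\}.
\]
\item[(b)] For $A\ge2$, the levels with $L_j^2<A\log n$ contribute at most $C_A\log^2n$ to $\Lambda_n(p)$.
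\item[(c)] If $k_j(p')\le2\sum_{|i-j|\le2}k_i(p)$ for all $j\in J$, then $\sum_{j\in J}F(k_j(p'),L_j)\le20\Lambda_n(p)$. In particular, $\Lambda_n(p')\le20\Lambda_n(p)$ for $p'\in\cN(p)$.
\item[(d)] $\Lambda_n(p)\le Cn^{1/3}$. If $p$ has $m\le n^{1/3}$ symbols, then $\Lambda_n(p)\le Cm\log(2n/m^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Homogeneity is clear. The only monotonicity that needs checking is in $L$ for $k\ge L$, where $\partial F/\partial L=s^{3/2}-s^{1/2}\ge0$ with $s=1+\frac23\log(k/L)$. Hence $F(k,L)/k=F(1,L/k)$ is nonincreasing in $k$, which gives subadditivity. The displayed bounds follow from the definition.

(b) Since $k_j\le2^{j+1}$ and $L_j\ge2^{-j/2}$, we have $F(k_j,L_j)\le CL_j(j+1)^{3/2}$. The first level $j_0$ in question satisfies $j_0\le C\log n$. The $L_j$ decrease geometrically, so the sum is at most $CL_{j_0}(j_0+1)^{3/2}\le C_A\log^2n$.

(c) If $|i-j|\le2$ then $L_j\le2L_i$. By (a), $F(k_j(p'),L_j)\le4\sum_{|i-j|\le2}F(k_i(p),L_i)$. Sum over $j$. A factor of three moves a symbol by at most two levels.

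(d) With $x_j=L_j/n^{1/3}$, part (a) and $k_j\le2n/L_j^2$ give $F(k_j,L_j)\le Cn^{1/3}\min\{x_j^{-5/4},x_j^{1/4}\}$. These terms sum to at most $Cn^{1/3}$.

For the second claim put $L=\sqrt{n/m}\ge m$. A level with $L_j\ge L$ contributes at most $(2n/L_j^2)(1+\log(L_j^3/n))$. A level with $L_j<L$ contributes at most
\[
k_j\bigl(1+\log^+(L_j/k_j)\bigr)\le k_j\bigl(1+\log(L/m)\bigr)+mL_j/L .
\]
Each of the two sums is at most $Cm(1+\log(L/m))$.
\end{proof}

\section{Strong Redundancy}\label{sec:strong}

We now prove that $\Lambda_n(p)$ is the redundancy of the neighborhood of $p$, and that the staircase estimator attains it for all $p$ simultaneously.

\subsection{The Staircase Predictor}

The idea is to replace a level with many symbols by one that has few distinct probabilities. This takes two lemmas. The first compares sampling without replacement to sampling with replacement in a family of low dimension.

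\begin{lemma}\label{lem:per}
Let $g_1,\ldots,g_k$ be positive functions in a linear space of dimension at most $d$, and let $\bar g$ be their average. For all $x_1,\ldots,x_k$,
\[
\frac1{k!}\per\bigl(g_i(x_l)\bigr)_{i,l}\le\binom{k+d-1}{k}\prod_{l=1}^k\bar g(x_l).
\]
\end{lemma}

\begin{proof}
By Sinkhorn's theorem~\cite{Sin}, a positive square matrix can be scaled to be doubly stochastic. So $g_i(x_l)=a_iB_{il}b_l$ with $a_i,b_l>0$ and $B$ doubly stochastic. The weighted AM--GM inequality gives
\[
\prod_l k\bar g(x_l)=\prod_l b_l\sum_iB_{il}a_i\ge\prod_lb_l\prod_ia_i .
\]
It therefore suffices to show that $\per B\le d(d+1)\cdots(d+k-1)/k^k$.

The matrix $B$ has rank at most $d$ and operator norm one. By the singular value decomposition, $B=UV^{\mathsf T}$ for real $k\times d$ matrices $U,V$ of operator norm at most one. Let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^d$. Wick's formula states that
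\[
\per(UV^{\mathsf T})=\E\prod_i(U\zeta)_i\prod_l\overline{(V\zeta)_l}.
\]
By AM--GM, each of the two products has modulus at most $(\|\zeta\|^2/k)^{k/2}$. Finally, $\|\zeta\|^2$ has the Gamma$(d,1)$ law, whose $k$th moment is $d(d+1)\cdots(d+k-1)$.
\end{proof}

The second lemma approximates Poisson laws by a family of low dimension. The error is bounded at every point by other Poisson laws, which lets us treat atypical patterns as well as typical ones. Write $f_u=\pi_{e^u}$.

\begin{lemma}\label{lem:poi}
\begin{enumerate}
\item[(a)] Let $1\le t\le L^2$ and $b=\log L^2$. There is a linear space $V$ of dimension at most $26L\sqrt t$ such that for every $u\in[b-1,b]$ there are $g_u\in V$ and $u^-,u^+\in[b-3,b+2]$ with
\[
f_u\le g_u\le f_u+e^{-t}(f_{u^-}+f_{u^+}).
\]
\item[(b)] If $v\le v'$ and $u=\alpha v+(1-\alpha)v'$ with $0\le\alpha\le1$, then
\[
f_u\le\exp\bigl(e^{v'}(v'-v)^2\bigr)\,\bigl(\alpha f_v+(1-\alpha)f_{v'}\bigr).
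\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Delta=\sqrt t/L\le1$. Cover $[b-1,b]$ by at most $2/\Delta$ intervals $[a-\Delta,a+\Delta]$ with $a\in[b-1,b]$. Fix one of them, and put $y=x-e^a$ and $\kappa(s)=e^a(e^s-1-s)\ge0$. Then
\[
f_{a+s}(x)=f_a(x)\,e^{sy-\kappa(s)}.
\]
Since $e^s-1-s\le\frac54s^2$ for $|s|\le2$, we have $\kappa(\pm2\Delta)\le5t$. Let $R=\lceil10t\rceil$ and $P_R(z)=\sum_{r<R}z^r/r!$. For $|s|\le\Delta$,
\[
|e^{sy}-P_R(sy)|\le\sum_{r\ge R}\frac{(\Delta|y|)^r}{r!}\le2^{-R}\bigl(e^{2\Delta y}+e^{-2\Delta y}\bigr).
\]
Multiply by $e^{-\kappa(s)}f_a$ and use $2^{-R}e^{5t}\le\frac12e^{-t}$. This gives
\[
\bigl|f_{a+s}-e^{-\kappa(s)}f_aP_R(sy)\bigr|\le\tfrac12e^{-t}(f_{a-2\Delta}+f_{a+2\Delta}).
\]
So for $u=a+s$ we may take $u^\pm=a\pm2\Delta$ and
\[
g_u=e^{-\kappa(s)}f_aP_R(sy)+\tfrac12e^{-t}(f_{u^-}+f_{u^+}).
\]
For each $a$ these functions span at most $R+1\le13t$ dimensions. The total is at most $26t/\Delta=26L\sqrt t$.

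(b) We have $f_u=\exp(\alpha e^v+(1-\alpha)e^{v'}-e^u)\,f_v^\alpha f_{v'}^{1-\alpha}$. The exponent is the error of linear interpolation of the exponential function on $[v,v']$, so it is at most $e^{v'}(v'-v)^2$. Now apply AM--GM.
\end{proof}

\begin{theorem}[Redundancy of the staircase estimator]\label{thm:upper}
For every $n\ge2$, every pattern $\psi$ of length $n$ and every $p\in\cI$,
\[
\log\frac{p(\psi)}{\qs(\psi)}\le C\Bigl(\min\{\Lambda_n(p),\Lambda_n(\hat p_\psi)\}+\log^2n\Bigr).
\]
\end{theorem}

\begin{proof}
Since $\qs$ is positive, we may assume that $n$ exceeds any given constant. We may also assume $p(\psi)>0$. Put $T=\Lambda_n(p)+\log^2n\ge1$. Steps 1--4 prove that $p(\psi)\le e^{CT}\qs(\psi)$, and Step 5 treats $\hat p_\psi$.

For a nonnegative vector $\lambda$ with finite sum $|\lambda|$, define
\[
\ell(\lambda)=\frac{e^{-|\lambda|}}{n!}\sum_{i_1,\ldots,i_m\text{ distinct}}\ \prod_b\lambda_{i_b}^{\mu_b}.
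\]
For $\lambda\ne0$ this is $\pi_{|\lambda|}(n)$ times the probability of $\psi$ under the source $\lambda/|\lambda|$. Hence
\begin{equation}\label{eq:depois}
\ell(\lambda)\le(\lambda/|\lambda|)(\psi),\qquad \ell(np)=\pi_n(n)\,p(\psi)\ge\frac{p(\psi)}{e\sqrt n}.
\end{equation}
If $\lambda$ has $K$ entries, then $\ell(\lambda)=\cL(\pi_{\lambda_1},\ldots,\pi_{\lambda_K})$, where
\[
\cL(g_1,\ldots,g_K)=\sum_xa(x)\prod_ig_i(x_i).
\]
Here $a(x)$ equals a positive constant if the nonzero coordinates of $x$ are $\mu_1,\ldots,\mu_m$ in some order, and $a(x)=0$ otherwise. The form $\cL$ is symmetric and multilinear, and it is monotone on nonnegative functions. This gives the following \emph{replacement rule}. Suppose that one argument of $\cL$ is bounded by a finite nonnegative combination of Poisson laws with total coefficient $\gamma$. Then it can be replaced by one of those laws at the loss of a factor of at most $\gamma$.

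\medskip\noindent\emph{Step 1: Removing very small probabilities.}
Let $\sigma$ be the sum of those entries of $np$ that are at most $1/n$. Replace these entries by $N=\lceil n\sigma\rceil+n$ entries equal to $1/n$, and call the result $\lambda^{(1)}$.

In the sum defining $\ell$, fix the set $B$ of pattern symbols matched to these entries, and let $r=|B|\le n$. Before the change they contribute a factor of at most $(n\sigma)^r\prod_{b\in B}n^{-\mu_b}$. Afterwards they contribute $N(N-1)\cdots(N-r+1)\prod_{b\in B}n^{-\mu_b}$, which is no smaller. The sum of the entries grows by at most $2$. Therefore
\begin{equation}\label{eq:step1}
\ell(np)\le e^2\ell(\lambda^{(1)}),
\end{equation}
and $\lambda^{(1)}$ has at most $n(n+2)\le2n^2$ entries.

We divide these entries into groups. Each nonempty level $j$ with $L_j^2\ge2\log n$ forms a \emph{high group}. It has $k_j\le n$ entries, whose logarithms lie in $[b_j-1,b_j]$ with $b_j=\log L_j^2$. All other entries lie in $[1/n,2\log n]$ and form the \emph{low group}. For a high group set
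\[
t_j=1+|\log(k_j/L_j)|,\qquad
d_j=\begin{cases}k_j,&k_j\le L_j,\\ 81L_j\sqrt{t_j},&k_j>L_j.\end{cases}
\]
In both cases $d_jt_j\le CF(k_j,L_j)$, so
\begin{equation}\label{eq:budget}
\sum_jd_jt_j\le CT.
\end{equation}

\medskip\noindent\emph{Step 2: Creating ties.}
We modify the groups one at a time, keeping their sizes, to obtain a vector $\lambda^{(2)}$ with
\begin{equation}\label{eq:step2}
\ell(\lambda^{(1)})\le e^{CT}\ell(\lambda^{(2)}).
\end{equation}
In $\lambda^{(2)}$, high group $j$ will take at most $d_j$ distinct values, with logarithms in $[b_j-3,b_j+2]$. The low group will take at most $C\log n$ distinct values, all in $[1/n,2e\log n]$.

High groups with $k_j\le L_j$ are left alone. Consider one with $k=k_j>L=L_j$. Then $t=t_j\le1+\log n\le L^2$, so Lemma~\ref{lem:poi}(a) applies, with dimension at most $d=\lfloor26L\sqrt t\rfloor$. Replace each argument $f_u$ of this group by $g_u\ge f_u$. By the symmetry of $a(x)$ and Lemma~\ref{lem:per}, we may then replace all $k$ of these arguments by their average $\bar g$, losing a factor of at most $\binom{k+d}{d}$.

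By Carath\'eodory's theorem, $\bar g$ is a convex combination of at most $d+1$ of the $g_u$. It is therefore bounded by a combination of at most $3(d+1)\le d_j$ Poisson laws with total coefficient $1+2e^{-t}$. Apply the replacement rule $k$ times. Since $d\ge L$ and $ke^{-t}=L/e$, the logarithm of the total loss is at most
\[
d\log\bigl(e(1+k/d)\bigr)+2ke^{-t}\le Cd_jt_j .
\]

For the low group let $\lambda_0=2e\log n$ and $R=\lceil\lambda_0+2\log n\rceil$. If $\lambda\le2\log n$ and $x\ge R$, then $\pi_\lambda(x)/\pi_{\lambda_0}(x)\le e^{\lambda_0-x}\le n^{-2}$. Hence the functions $g_\lambda=\pi_\lambda\mathbf 1_{\{x<R\}}+n^{-2}\pi_{\lambda_0}$ satisfy
\[
\pi_\lambda\le g_\lambda\le\pi_\lambda+n^{-2}\pi_{\lambda_0},
\]
and they span at most $R+1$ dimensions. The same argument leaves at most $R+3$ distinct values. It loses a factor of at most $(2n^2+1)^{R+1}(1+n^{-2})^{2n^2}\le e^{C\log^2n}$. Together with \eqref{eq:budget}, this proves \eqref{eq:step2}.

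\medskip\noindent\emph{Step 3: Letting the heights vary.}
For each group, partition the real line into cells of length $\delta$. We take $\delta=1/(k_j+L_j)$ for high group $j$, and $\delta=n^{-2}$ for the low group. For every value $e^u$ that the group takes in $\lambda^{(2)}$, mark the two cells adjacent to the cell containing $u$. Let $\cC$ be the collection of marked cells, each labeled by its group. High group $j$ has at most $2d_j$ marked cells, all inside $[b_j-5,b_j+4]$. The $b_j$ are spaced by $\log2$, so no point lies in more than $14$ members of $\cC$.

Call a vector $\mathbf M=(M_I)_{I\in\cC}$ of nonnegative integers \emph{admissible} if, for each group, its entries over the cells of that group sum to the size of the group. Given points $v=(v_I)_{I\in\cC}$ with $v_I\in I$, let $\ell(v,\mathbf M)$ be the value of $\ell$ at the vector having $M_I$ entries equal to $e^{v_I}$ for each $I$.

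For any such $v$, the logarithm of each entry of $\lambda^{(2)}$ lies between two points $v_I$ of its group that are at most $3\delta$ apart. Apply Lemma~\ref{lem:poi}(b) and the replacement rule to every entry. The logarithm of the loss in high group $j$ is at most
\[
\frac{Ck_jL_j^2}{(k_j+L_j)^2}\le C\min\{k_j,L_j\}\le CF(k_j,L_j).
\]
In the low group it is at most $C$. Thus, for every $v$,
\begin{equation}\label{eq:step3}
\ell(\lambda^{(2)})\le e^{CT}\sum_{\mathbf M\text{ admissible}}\ell(v,\mathbf M).
\end{equation}

\medskip\noindent\emph{Step 4: The mass of the prior.}
Adding $2\log T$ to all the log-heights does not change the staircase distribution. We may therefore draw them from the density $h_T(u)=h(u-2\log T)$, which satisfies
\begin{equation}\label{eq:hT}
T\,h_T(u)=\tfrac14\min\{e^{u/2},\,T^2e^{-u/2}\}.
\end{equation}
Put $\tau_I=\frac1{14}|I|\inf_Ih_T$. Then $h_T\ge\sum_{I\in\cC}\tau_I\mathbf 1_I/|I|$. Insert this bound for each step in the definition of $\qs$, and expand the product. Keep only the terms in which the steps use distinct members of $\cC$ and their widths form an admissible vector. An admissible $\mathbf M$ with $r$ nonzero entries arises from $r!$ orderings of the steps. By the first inequality in \eqref{eq:depois},
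\begin{equation}\label{eq:prior}
\qs(\psi)\ge\sum_{\mathbf M\text{ admissible}}W(\mathbf M)\,\E_v\,\ell(v,\mathbf M),\qquad
W(\mathbf M)=w(r)\,r!\prod_{I:\,M_I>0}w(M_I)\,\tau_I,
\end{equation}
where the $v_I$ are independent and uniform on their cells. Now $w(r)\ge3^{-r}$, $r!\ge T^re^{-T}$ and $w(M)\ge(1+M)^{-2}$. Therefore
\begin{equation}\label{eq:W}
-\log W(\mathbf M)\le T+\sum_{I\in\cC}\Bigl(2\log(1+M_I)+\log^+\frac3{T\tau_I}\Bigr).
\end{equation}

On a cell of high group $j$, the quantity $e^{u/2}$ is within a constant factor of $L_j$. By \eqref{eq:hT} and $T\ge\min\{k_j,L_j\}$,
\[
T\tau_I\ge c\,\frac{L_j}{k_j+L_j}\min\{1,T/L_j\}^2\ge c\,e^{-2t_j}.
\]
By concavity, the sum of $\log(1+M_I)$ over the cells of this group is at most $2d_j\log(1+k_j/(2d_j))\le2d_jt_j$. So the group contributes at most $Cd_jt_j$ to \eqref{eq:W}. The low group has at most $C\log n$ cells. Each has $M_I\le2n^2$ and, by \eqref{eq:hT} and $T\ge1$, also $T\tau_I\ge n^{-C}$. This group contributes at most $C\log^2n$.

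By \eqref{eq:budget}, we get $W(\mathbf M)\ge e^{-CT}$ for every admissible $\mathbf M$. Combining \eqref{eq:prior}, \eqref{eq:step3}, \eqref{eq:step2}, \eqref{eq:step1} and \eqref{eq:depois} gives $p(\psi)\le e^{CT}\qs(\psi)$.

\medskip\noindent\emph{Step 5: The empirical bound.}
Let $K$ be the length of $\lambda^{(1)}$. On $[0,\infty)^K$ the function $\ell$ is continuous and vanishes at infinity, so it has a maximizer $\lambda^*$. Since $\pi_s(n)$ is largest at $s=n$, we have $|\lambda^*|=n$. By \eqref{eq:step1}, the source $p^*=\lambda^*/n$ satisfies $p(\psi)\le e^2p^*(\psi)$.

Let $X$ be a random vector with law proportional to $a(x)\prod_i\pi_{\lambda_i^*}(x_i)$. Multiplying $\lambda_i^*$ by $s>0$ cannot increase $\ell$, which says that $\E s^{X_i}\le e^{(s-1)\lambda_i^*}$. Markov's inequality with $s=2$ and $s=1/2$ gives
\[
\Pr(\lambda_i^*/2<X_i<2\lambda_i^*)\ge1-e^{-0.38\lambda_i^*}-e^{-0.15\lambda_i^*}\ge\tfrac12\qquad\text{if }\lambda_i^*\ge10.
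\]
The nonzero coordinates of $X$ are always $\mu_1,\ldots,\mu_m$. Summing over a level with $L_j^2\ge2\log n\ge20$, we obtain $k_j(p^*)\le2\sum_{|i-j|\le1}k_i(\hat p_\psi)$. By Lemma~\ref{lem:F}(b) and (c), $\Lambda_n(p^*)\le20\Lambda_n(\hat p_\psi)+C\log^2n$. Applying Steps 1--4 to $p^*$ completes the proof.
\end{proof}

By Lemma~\ref{lem:F}(d), the redundancy of $\qs$ is $O(n^{1/3})$ on every pattern. On patterns with $m\le n^{1/3}$ distinct symbols it is $O(m\log(2n/m^3)+\log^2n)$. In contrast to the CRP and PY bounds of~\cite{SSW}, neither statement requires tuning to $m$ or $n$.

\subsection{Arbitrary Predictors}

We next show that every source has neighbors on which Theorem~\ref{thm:upper} is tight. For weak universality it is essential that the same neighbor works for all $n$. We therefore perturb each level at many resolutions at once.

\begin{theorem}[Lower bound near every source]\label{thm:lower}
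For every $p\in\cI$ there is a probability measure $\nu$ on $\cN(p)$ such that, for every estimator $q$ and every $n\ge2$, the inequality
\begin{equation}\label{eq:lower}
\bar R_n(p',q)\ge c\Lambda_n(p)-C\log^2n
\end{equation}
holds outside a set of $p'$ of $\nu$-measure at most $n^{-2}$. In particular, for each $q$, some $p'\in\cN(p)$ satisfies \eqref{eq:lower} for all $n\ge2$, and $\nu$-almost every $p'$ satisfies it for all large $n$.
\end{theorem}

\begin{proof}
The last sentence follows from $\sum_{n\ge2}n^{-2}<1$ and the Borel--Cantelli lemma. By Lemma~\ref{lem:F}(d), inequality \eqref{eq:lower} is trivial for bounded $n$ if $C$ is large. We may thus assume that $n$ is large.

\medskip\noindent\emph{Step 1: The measure $\nu$.}
Each symbol $i$ in level $j$ of $p$ receives a weight $2^{-j}(1+\xi_i)$, with an offset $\xi_i\in[0,1/4]$. In a level with $k$ symbols we form the following disjoint populations. Each population has its own parameters $z_0,\ldots,z_{D-1}$, and all parameters in all levels are independent.
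\begin{itemize}
\item The \emph{pair population} is present if $k\ge4$, and has $D=\lfloor k/4\rfloor$. Each $z_a$ is uniform on $[0,1]$. Two symbols receive the offsets $\frac18+\frac{2a+1\pm z_a}{16D}$.
\item There is a \emph{grid population} for each power of two $D\ge1$ such that $M=\lfloor(k/D)^{3/4}/32\rfloor\ge1$. Each $z_a$ is uniform on $\{1,\ldots,M\}$. The offsets $\frac{3a}{24D}$, $\frac{3a+1}{24D}$ and $\frac{3a+2}{24D}$ are given to $z_a$, $2M-2z_a$ and $z_a$ symbols, respectively.
\end{itemize}
The pairs use at most $k/2$ symbols. The grids use $\sum_D2MD\le\frac k{16}\sum_{D\le k}(D/k)^{1/4}\le k/2$ symbols, the sums being over powers of two. The remaining symbols receive offset zero.

The sum of the offsets in a population does not depend on its parameters. So the total weight is a deterministic number $Z\in[1,5/2]$. Dividing the weights by $Z$ gives a source $p'$ with $2/5\le p_i'/p_i\le5/2$. Let $\nu$ be its law. In the rest of the proof, levels are those of $p$.

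\medskip\noindent\emph{Step 2: Separating the levels.}
Draw an infinite sample from $p'$ and an independent Poisson variable $N$ of mean $n/2$. Let $Y$ consist of $N$ and the pattern of the first $n$ draws. The counts $N_i$ in the first $N$ draws are independent Poisson variables. In level $j$ their means are
\[
\lambda_i=B_j(1+\xi_i),\qquad B_j=\frac{L_j^2}{2Z}\ge\frac{L_j^2}5 .
\]
These means lie in $[B_j,1.25B_j]$. The means in all other levels are at most $0.625B_j$ or at least $2B_j$.

Call level $j$ \emph{active} if $L_j^2\ge A\log n$, where $A$ is a large absolute constant. There are at most $1+\log_2n$ active levels, and each has at most $n$ symbols. Let $\mathcal G$ be the event that $N\le n$ and that, for every active $j$, the symbols with $0.9B_j\le N_i\le1.4B_j$ are exactly those of level $j$.

Fix an active $j$. At most $n$ symbols have $\lambda_i\ge1$, and by the Chernoff bound each is misclassified with probability at most $2e^{-cB_j}$. A symbol with $\lambda_i<1$ is misclassified with probability at most $\lambda_i/\lceil0.9B_j\rceil!$, and these means sum to at most $n$. Also $\Pr(N>n)\le e^{-cn}$. For large $A$ we therefore have $\Pr(\mathcal G^c)\le n^{-2}$, for all values of the parameters. On $\mathcal G$, the multiset of counts of each active level can be read from $Y$ by a rule that does not involve the parameters.

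\medskip\noindent\emph{Step 3: Estimating one population in each level.}
Fix an active level with $k\ge4$, and drop the index $j$. We select one of its populations, in a way that depends only on $k$ and $L$. We then construct estimates $\tilde z_a$ of its $D$ parameters. They may use the multiset of counts of the level and the parameters of the unselected populations. We will find deterministic numbers $\sigma,\gamma>0$ such that, for all values of the parameters,
\begin{equation}\label{eq:mse}
\sum_a\E(\tilde z_a-z_a)^2\le D\sigma^2,
\end{equation}
and such that
\begin{equation}\label{eq:gain}
\sup_{s\in\mathbb R}\E_\nu\,e^{-(z_a-s)^2/\sigma^2}\le\gamma,\qquad D\Bigl(\log\frac1\gamma-2\Bigr)\ge cF(k,L).
\end{equation}

\emph{Case $k\le e^{-13}L$.} Select the pair population. All other offsets are below $1/8$, and the pairs occupy consecutive intervals. So the upper member of pair $a$ has a fixed rank among the sorted means. Estimate its mean by the count of the same rank, and solve for $z_a$. Sorting two vectors does not increase their Euclidean distance, and $\sum_i\E(N_i-\lambda_i)^2\le1.25kB$, where $i$ runs over the level. Hence
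\[
\sum_a\E(\tilde z_a-z_a)^2\le\Bigl(\frac{16D}B\Bigr)^2\cdot1.25kB\le D\Bigl(\frac{20k}L\Bigr)^2.
\]
Take $\sigma=20k/L$ and $\gamma=2\sigma\ge\sqrt\pi\,\sigma$. Then $\log(1/\gamma)-2\ge\frac12(1+\log(L/k))$ and $D\ge k/8$, which gives \eqref{eq:gain}.

\emph{Case $k>e^{-13}L$.} Put $t=1+\log^+(k/L)$, and let $\epsilon$ be a small absolute constant. Let $D$ be the power of two in $(\epsilon L\sqrt t/2,\ \epsilon L\sqrt t\,]$. It is at least one because $n$ is large. Put $\rho=k/D$. Since $k/L\ge e^{t-14}$ and $t\le e^{t-1}$,
\begin{equation}\label{eq:rho}
\rho\ge e^{-14}\epsilon^{-1}e^{t/2}.
\end{equation}
For small $\epsilon$, the grid population with this $D$ exists and has $M\ge\rho^{3/4}/64$. Select it.

For $0\le r<3D$ let $\omega_r=16\pi r/B$, and consider the statistic
\[
\Phi_r=\sum_{i\text{ in the level}}(1+\ii\omega_r)^{N_i}.
\]
The Poisson generating function gives $\E(1+\ii\omega)^{N_i}=e^{\ii\omega\lambda_i}$ and $\E|1+\ii\omega|^{2N_i}=e^{\omega^2\lambda_i}$. Here $\omega_r^2\lambda_i\le CD^2/L^2\le C\epsilon^2t$. For small $\epsilon$, independence and \eqref{eq:rho} therefore give
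\[
\E|\Phi_r-\E\Phi_r|^2\le ke^{t/8}\le k\rho^{1/4}.
\]

The contribution to $\E\Phi_r$ of the symbols outside the selected population is a function of the unselected parameters. Subtract it from $\Phi_r$. What remains has expectation
\[
\sum_{g=0}^{3D-1}m_g\,e^{2\pi\ii rg/(3D)},
\]
where $m_g$ is the number of selected symbols with offset $g/(24D)$. Apply the inverse discrete Fourier transform to obtain estimates $\tilde m_g$. By Parseval's identity,
\[
\sum_g\E|\tilde m_g-m_g|^2\le k\rho^{1/4}=D\rho^{5/4}.
\]
Since $z_a=m_{3a}$, inequality \eqref{eq:mse} holds with $\tilde z_a=\operatorname{Re}\tilde m_{3a}$ and $\sigma=\rho^{5/8}\ge1$.

The sum of $e^{-(z-s)^2/\sigma^2}$ over all integers $z$ is at most $1+\sqrt\pi\,\sigma\le3\sigma$. So we may take $\gamma=3\sigma/M\le192\rho^{-1/8}$. For small $\epsilon$, \eqref{eq:rho} gives $\log(1/\gamma)-2\ge t/16$. Finally, $Dt\ge\epsilon Lt^{3/2}/2\ge\epsilon F(k,L)/2$, which gives \eqref{eq:gain}.

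\medskip\noindent\emph{Step 4: From estimation to redundancy.}
Compute the estimates from the multisets read from $Y$, using the value zero if $N>n$ or if a multiset has the wrong size. Project each estimate onto $[0,1]$ or $[1,M]$, as appropriate, and call the result $\hat z_a$. On $\mathcal G$ we have $|\hat z_a-z_a|\le|\tilde z_a-z_a|$. We always have $(\hat z_a-z_a)^2/\sigma^2\le n$, because $L^2\le n$ in the first case and $M^2/\sigma^2\le k\le n$ in the second. By \eqref{eq:mse}, each selected population satisfies
\[
\sum_a\E(\hat z_a-z_a)^2/\sigma^2\le2D.
\]

Let $z$ denote the collection of all parameters, and define
\[
G(z,Y)=\prod_{\text{selected populations}}\ \prod_a\frac1\gamma\,e^{-(z_a-\hat z_a)^2/\sigma^2},
\]
where each population uses its own $\sigma$ and $\gamma$. By Lemma~\ref{lem:F}(b), the inactive levels contribute at most $C\log^2n$ to $\Lambda_n(p)$. So do the active levels with $k<4$, since each contributes at most $C\log n$. Hence \eqref{eq:gain} gives, for every $z$,
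\[
\E_{p'}\log G(z,Y)\ge c\Lambda_n(p)-C\log^2n .
\]

For fixed $y$, the estimates do not depend on the selected parameters. Integrating those parameters first, we get $\E_\nu G(z,y)\le1$ from \eqref{eq:gain}. Write $\E_q$ for expectation when the pattern has law $q$ and $N$ is independent of it. By Markov's inequality, $\E_qG(z,Y)\le n^2$ outside a set of $\nu$-measure at most $n^{-2}$. The relative entropy between the laws of $Y$ under $p'$ and under $q$ equals $\bar R_n(p',q)$. So Jensen's inequality, in its Donsker--Varadhan form, gives
\[
\bar R_n(p',q)\ge\E_{p'}\log G(z,Y)-\log\E_qG(z,Y).
\]
This proves \eqref{eq:lower}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} and Lemma~\ref{lem:F}(c) combine as follows.

\begin{corollary}[Optimality at every source]
For all $p\in\cI$ and $n\ge2$,
\[
c\Lambda_n(p)-C\log^2n\le\inf_q\sup_{p'\in\cN(p)}\bar R_n(p',q)\le\sup_{p'\in\cN(p)}\hat R_n(p',\qs)\le C\bigl(\Lambda_n(p)+\log^2n\bigr).
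\]
\end{corollary}

The estimator in the infimum may depend on $p$ and $n$, and it is judged on average. The staircase estimator depends on neither, and it is judged on its worst pattern.

\section{Weak Universality}\label{sec:weak}

We now fix the source and let $n$ grow. For $\beta\ge0$ let
\[
H_\beta(p)=\sum_ip_i\Bigl(1+\log\frac1{p_i}\Bigr)^\beta .
\]
Thus $H_0(p)=1$ for every source, and $H_1(p)$ is one plus the entropy. If $H_\beta(p)$ is finite, then $H_\beta$ is finite on all of $\cN(p)$.

A level of mass $\varepsilon$ contributes at most about $(\varepsilon n)^{1/3}$ to $\Lambda_n$, and it does so only near one sample size. Since the masses sum to one, a fixed source cannot be difficult at all sample sizes. The next lemma makes this precise.

\begin{lemma}\label{lem:cube}
For all $\beta\ge0$ and $p\in\cI$,
\[
\sum_{r\ge1}r^\beta\,2^{-r}\Lambda_{2^r}(p)^3\le C_\beta H_\beta(p).
\]
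\end{lemma}

\begin{proof}
For a nonempty level put $\varepsilon_j=k_j2^{-j}$ and $n_j=k_j^22^j$. Then $k_j^3=\varepsilon_jn_j$ and $L_j/k_j=(n/n_j)^{1/2}$. By Lemma~\ref{lem:F}(a),
\[
F(k_j,L_j)\le C(\varepsilon_jn)^{1/3}\min\bigl\{(n/n_j)^{-5/24},(n/n_j)^{1/24}\bigr\}.
\]
For $s\ge0$ let $J_s$ be the set of nonempty levels with $2^s\le n_j<2^{s+1}$. Let $e_s=\varepsilon_j$ for the smallest $j\in J_s$, and let $e_s=0$ if $J_s$ is empty. Since $\varepsilon_j=n_j^{1/2}2^{-3j/2}$, we have $\sum_{j\in J_s}\varepsilon_j^{1/3}\le Ce_s^{1/3}$. By H\"older's inequality,
\[
2^{-r}\Lambda_{2^r}(p)^3\le C\Bigl(\sum_se_s^{1/3}2^{-|r-s|/24}\Bigr)^3\le C\sum_se_s2^{-|r-s|/24}.
\]
Multiplying by $r^\beta$ and summing over $r$ gives at most $C_\beta\sum_s(s+1)^\beta e_s$. If $j\in J_s$ then $s\le3j+2$, so this is at most $C_\beta\sum_j(j+1)^\beta\varepsilon_j$. Finally, every symbol in level $j$ has $2^{-j}\le2p_i$ and $j\le\log_2(1/p_i)$.
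\end{proof}

\begin{theorem}[Optimal weak universality]\label{thm:weak}
Let $\beta\ge0$.
\begin{enumerate}
\item[(a)] If $H_\beta(p)<\infty$, then
\[
\sum_{n\ge2}\frac{\hat R_n(p,\qs)^3\log^\beta n}{n^2}\le C_\beta H_\beta(p).
\]
Consequently $\hat R_n(p,\qs)\le C_\beta(nH_\beta(p)/\log^\beta n)^{1/3}$ for all $n\ge2$, and
\[
\hat R_n(p,\qs)=o\bigl((n/\log^\beta n)^{1/3}\bigr).
\]
\item[(b)] For a nondecreasing sequence $r_n\ge0$, the following are equivalent:
\begin{enumerate}
\item[(i)] for every estimator $q$ there is a source $p$ with $H_\beta(p)<\infty$ such that $\bar R_n(p,q)\ge r_n$ for all large $n$;
\item[(ii)] $\sum_{n\ge2} r_n^3(\log n)^\beta/n^2<\infty$.
\end{enumerate}
\item[(c)] For every estimator $q$ and every positive sequence $\eta_n\to0$, there is a source $p$ with $H_\beta(p)<\infty$ such that $\bar R_n(p,q)\ge\eta_n(n/\log^\beta n)^{1/3}$ for infinitely many $n$.
\end{enumerate}
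\end{theorem}

\begin{proof}
(a) Write $\hat R_n=\hat R_n(p,\qs)$. Under both $p$ and $\qs$, the probability of a pattern is the sum of the probabilities of its one-symbol extensions. Hence $\hat R_n$ is nondecreasing. By Theorem~\ref{thm:upper}, the terms of the series with $2^{r-1}<n\le2^r$ sum to at most $C_\beta r^\beta2^{-r}(\Lambda_{2^r}(p)^3+r^6)$. Lemma~\ref{lem:cube} and $H_\beta(p)\ge1$ now give the first claim. The other two follow from
\[
\frac{\hat R_n^3\log^\beta n}{n}\le\sum_{l\ge n}\frac{\hat R_l^3\log^\beta l}{l^2}.
\]

(b) Taking $q=\qs$ and using (a) shows that (i) implies (ii). Assume (ii). Let $m_s=\lceil A(r_{2^{s+1}}+s^2)\rceil$, where $A$ is a large constant. Since $r_n$ is nondecreasing, (ii) implies $\sum_ss^\beta m_s^32^{-s}<\infty$. Choose $s_0$ so that $\sum_{s\ge s_0}m_s^32^{-s}<1$.

Let $p$ have $m_s$ symbols of probability $m_s^22^{-s}$ for each $s\ge s_0$, and one more symbol carrying the remaining mass. Since $m_s^22^{-s}\ge2^{-s}$, we have $H_\beta(p)<\infty$. If $2^s\le n<2^{s+1}$, the level containing the probability $m_s^22^{-s}$ has $k_j\ge m_s$ and $L_j\ge m_s$. So $\Lambda_n(p)\ge m_s$. Theorem~\ref{thm:lower} supplies one $p'\in\cN(p)$ such that, for all $s\ge s_0$ and all such $n$,
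\[
\bar R_n(p',q)\ge cm_s-C\log^2n\ge r_n,
\]
provided $A$ is large enough. Also $H_\beta(p')<\infty$.

(c) Choose $2\le n_1<n_2<\cdots$ with $\sum_l\eta_{n_l}^3<\infty$, and define $r_n$ by
\[
r_n^3=\sum_{l:\,n_l\le n}\frac{\eta_{n_l}^3n_l}{\log^\beta n_l}.
\]
The series in (ii) is at most $C_\beta\sum_l\eta_{n_l}^3$, so (b) applies.
\end{proof}

The case $\beta=1$ is the setting of the weak universality theorem of~\cite{SSW}, and the case $\beta=0$ covers all sources. The next theorem shows that a sharper analysis of the CRP mixture of~\cite{SSW} could not have come close to these rates.

We use the standard formula~\cite{Pit} for the PY process with parameters $0\le\alpha\le1$ and $\theta>-\alpha$; the CRP is the case $\alpha=0$. The probability of a profile $\phi$ with $m$ symbols and length $n$ is
\begin{equation}\label{eq:py}
V_{n,m}(\alpha,\theta)\prod_\mu\frac{a_\mu^{\phi_\mu}}{\phi_\mu!},\qquad a_\mu=\frac{(1-\alpha)(2-\alpha)\cdots(\mu-1-\alpha)}{\mu!},
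\end{equation}
where the factor $V_{n,m}$ depends on the profile only through $n$ and $m$.

\begin{theorem}[Limits of CRP and PY mixtures]\label{thm:py}
For every positive sequence $\eta_n\to0$ there is a source $p$ of finite entropy such that every mixture $q$ of PY estimators with $0\le\alpha\le1$ satisfies
\[
\bar R_n(p,q)\ge\eta_n\frac n{\log n}
\]
for infinitely many $n$. The mixing weights may depend on $n$.
\end{theorem}

\begin{proof}
We may assume $\eta_n\ge n^{-1/2}$. Put $\kappa_l=\lceil\sqrt{\eta_{n_l}}\,n_l/\log n_l\rceil$, where $3\le n_1<n_2<\cdots$ grows so fast that
\[
\sum_l\frac{\kappa_l\log n_l}{n_l}<1,\qquad\sum_{i<l}\kappa_i=o(\kappa_l),\qquad\sum_{i>l}\frac{\kappa_i}{n_i}=o\Bigl(\frac{\kappa_l}{n_l}\Bigr).
\]
Let $p$ have $\kappa_l$ symbols of probability $1/n_l$ for each $l$, and one more symbol carrying the remaining mass. Its entropy is finite.

Take $n=n_l$ and $k=\kappa_l$. The counts of any two symbols of probability $1/n$ converge jointly to independent Poisson variables of mean one. The expected number of other symbols in the sample is $o(k)$. Let $E$ be the set of profiles in which $\phi_\mu$ is within one percent of $k/(e\,\mu!)$ for $\mu=1,2,3$. The inequalities of Chebyshev and Markov give $p(E)\to1$ as $l\to\infty$.

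Let $r=\lfloor k/1000\rfloor$. Map each profile in $E$ to the profile obtained by adding $(r,-2r,r)$ to $(\phi_1,\phi_2,\phi_3)$. This map is injective, and it preserves $n$ and $m$. For $\alpha<1$ we have
\[
\frac{a_1a_3}{a_2^2}=\frac23\cdot\frac{2-\alpha}{1-\alpha}\ge\frac43 .
\]
So the map multiplies \eqref{eq:py} by at least
\[
\Bigl(\frac43\cdot\frac{(\phi_2-2r)^2}{(\phi_1+r)(\phi_3+r)}\Bigr)^r\ge\Bigl(\frac43\cdot\frac{0.18^2}{0.373\cdot0.063}\Bigr)^r\ge\Bigl(\frac32\Bigr)^r .
\]
For $\alpha=1$ the set $E$ has probability zero. Hence $q(E)\le(2/3)^r$ for every mixture $q$. By data processing,
\[
\bar R_n(p,q)\ge p(E)\log\frac1{q(E)}-\log2\ge ck
\]
for large $l$. This exceeds $\eta_nn/\log n$ when $l$ is large.
\end{proof}

For sources with regular tails, the complexity is easy to evaluate.

\begin{example}
Fix $0<\alpha<1$, and consider the power-law sources, those with $p_i=\Theta(i^{-1/\alpha})$. Let $m=n^{\alpha/(1+2\alpha)}$, and define $j_*$ by $2^{\alpha j_*}=m$. Then $k_j=O(m2^{\alpha(j-j_*)})$ and $L_j=m2^{-(j-j_*)/2}$. By monotonicity and homogeneity of $F$, the resulting bounds on $F(k_j,L_j)/m$ decay exponentially in $|j-j_*|$. So $\Lambda_n(p)=O(m)$. The symbols with $m\le i\le2m$ lie within $O(1)$ levels of $j_*$, so $\Lambda_n(p)=\Omega(m)$.

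Thus $\qs$ has redundancy $O(n^{\alpha/(1+2\alpha)})$ on each power-law source, without knowing $\alpha$. This class contains the neighborhood of each of its members. By Theorem~\ref{thm:lower}, every estimator therefore has average redundancy $\Omega(n^{\alpha/(1+2\alpha)})$ on some fixed source in the class.
\end{example}

\section{Conclusions and Future Work}

We determined the pattern redundancy of the neighborhood of every i.i.d.\ source, up to a constant factor and an additive $O(\log^2n)$ term. One exchangeable estimator attains it for all sources and all sample sizes. For sources of finite entropy this gives the optimal weakly universal rate $o((n/\log n)^{1/3})$, whereas CRP and PY mixtures cannot guarantee a rate of smaller order than $n/\log n$. The proof rests on the fact that the staircase prior lets many symbols share one probability at a cost that is logarithmic in their number.

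Three questions remain open. The constants in our upper and lower bounds do not match. The additive term hides the exact order for sources with $\Lambda_n(p)=O(\log^2n)$, such as geometric distributions. Finally, we have not given an efficient method for computing the predictive probabilities of $\qs$.

\end{document}
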